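\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\allowdisplaybreaks
\newcommand{\alg}{\texttt{PGT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\tmax}{\tau_{\max}}
\newcommand{\tmed}{\tau_{\mathrm{med}}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}

\title{The Optimal Round Complexity of Nonconvex Federated Optimization\\ over Semi-Decentralized Networks}
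\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how many rounds $n$ agents need to find an $\epsilon$-stationary point of an average of smooth nonconvex functions. In each round every agent computes $B$ stochastic gradients. The agents then reach a server with probability $p$, and otherwise talk to their neighbors in a graph with mixing rate $\lambda\in[n^{-2},1/2]$. Apart from a one-time initialization cost, which we also determine, the minimax number of rounds is of order
\[
\frac{L\Delta\sigma^2}{nB\epsilon^4}+\frac{L\Delta}{\epsilon^2}\min\Big\{\frac1p,\ \frac{1}{\sqrt\lambda}\log\Big(2+\frac{\lambda\sigma^2}{B\epsilon^2}\Big)\Big\},
\]
where $L$ is the smoothness constant, $\Delta$ the initial gap and $\sigma^2$ the gradient variance. This improves the guarantee of Wang and Chi for \texttt{PISCO} under the same assumptions. For $p=0$ it closes the logarithmic gap in decentralized stochastic optimization, where neither the known upper bounds nor the known lower bound is tight. The lower bound holds for all randomized algorithms. It uses a new hard instance in which each step of progress requires many samples to be gathered at one agent.
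\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

We study $n\ge2$ agents that are linked by a network and cooperate to solve
\begin{equation}\label{eq:prob}
\min_{x\in\R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x):=\frac1m\sum_{z=1}^m\ell_i(x;z).
\end{equation}
The function $\ell_i(\cdot;z)$ is the differentiable, possibly nonconvex loss of the $z$-th sample of agent $i$, and only that agent can evaluate it. The datasets of different agents may be unrelated.

In the \emph{semi-decentralized} protocol of Wang and Chi \cite{WC23}, a round of communication goes through a server with probability $p$ and along the edges of a graph otherwise. To discuss rates, let $L$ be the smoothness constant of the $f_i$, $\Delta$ the initial gap, $\sigma^2$ the variance of one sample gradient, and $B$ the number of sample gradients per agent and round. Two ratios appear throughout:
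\begin{equation}\label{eq:Ns}
N:=\frac{L\Delta}{\epsilon^2},\qquad s:=\frac{\sigma^2}{B\epsilon^2}.
\end{equation}
Gradient descent needs about $N$ steps to reach gradient norm $\epsilon$. One agent needs about $s$ rounds to estimate its own gradient to accuracy $\epsilon$.

Let $\lambda_w$ be the mixing rate of the graph and $\lambda_p=\lambda_w+p(1-\lambda_w)$. The main theorem of \cite{WC23} concerns the \texttt{PISCO} algorithm with $T_o$ local updates of batch size $b$, so that $B=(T_o+1)b$. After tuning, and leaving initialization aside, it gives $O\big(N(s/n+(1+\sqrt{T_os})/\lambda_p^2)\big)$ rounds.

More is known when there is no server. Accelerated gossip achieves $N(s/n+\lambda_w^{-1/2})$ up to logarithmic factors, and this expression is also a lower bound \cite{LD21,Y22}. Running the better of such a method and mini-batch SGD on the server therefore settles the semi-decentralized problem up to logarithms. As far as we know, the logarithmic gap left by Lu and De Sa \cite{LD21} has remained open. It decides whether a method can use the optimal number of samples and only $O(N/\sqrt{\lambda_w})$ rounds at the same time.

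\subsection{Our contributions}

We close this gap for every $p\in[0,1]$. Table~\ref{tab:compare} compares the result with earlier bounds.
\begin{enumerate}
\item We give a pooled gradient-tracking method, \alg, whose network overhead per step is of order $\min\{1/p,\ \lambda_w^{-1/2}\log(2+\lambda_ws)\}$ (Theorem~\ref{thm:upper}). The overhead depends on neither $n$ nor the data heterogeneity.
\item We prove a lower bound for every graph and every randomized algorithm, in terms of how fast the balls of the graph grow (Theorem~\ref{thm:lower}). The hard instance is a finite sum as in \eqref{eq:prob}. The algorithm may take local steps, choose its samples and send arbitrary messages.
\item We show that the bounds match up to absolute constants over graphs with a given size and mixing rate (Theorem~\ref{thm:minimax}). In particular, the question above has a negative answer. Without a server, linear speedup requires $\Omega(N\lambda_w^{-1/2}\log(2+n\sqrt{\lambda_w}))$ rounds in the worst case (Corollary~\ref{cor:speedup}).
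\end{enumerate}
Both sides improve by unbounded factors. For example, take a bounded-degree expander with $p=0$ and $s=e^{\sqrt{\log n}}$. The earlier results in Table~\ref{tab:compare} place the overhead between $\Omega(1)$ and $O(\log n)$. Its true order is $\sqrt{\log n}$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.55}
\begin{tabular}{|l|c|c|}
\hline
Result & Network overhead $\Omega_{\rm net}$ & Server\\\hline
\texttt{PISCO} \cite{WC23} & $O\big((1+\sqrt{T_os})/\lambda_p^2\big)$ & w.p.\ $p$\\\hline
LMT \cite{HP25} & $O\big(\lambda_w^{-1/2}+\lambda_w^{-1/4}\sqrt s\big)$ & none\\\hline
DeTAG \cite{LD21} & $O\big(\lambda_w^{-1/2}\log\frac{n\zeta}{\epsilon\sqrt{L\Delta}}\big)$ & none\\\hline
DeFacto \cite{LD21}, Amelie SGD \cite{TR24} & $O(D)$, at worst $O\big(\lambda_w^{-1/2}\log(2+n\sqrt{\lambda_w})\big)$ & none\\\hline
Lower bound, zero-respecting methods \cite{LD21,Y22} & $\Omega\big(\lambda_w^{-1/2}\big)$ & none\\\hline
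\textbf{This paper, upper and lower bound} & $\Theta\big(\min\{1/p,\ \lambda_w^{-1/2}\log(2+\lambda_ws)\}\big)$ & w.p.\ $p$\\\hline
\end{tabular}
\caption{Round complexities written as $N(s/n+\Omega_{\rm net})$, with initialization terms omitted. Here $D$ is the diameter and $\zeta$ is the heterogeneity at the starting point.}
\label{tab:compare}
\end{table}

\subsection{Related works}

\paragraph{Distributed nonconvex optimization.}
Gradient tracking \cite{DS16,PN21} removes the need for similar local objectives. DeTAG \cite{LD21} combines it with gradient accumulation and accelerated gossip \cite{S17}, and \alg{} has the same outer loop. The difference is that \alg{} stops far short of consensus and suppresses noise by averaging inside small clusters. That the noise of a decentralized method depends on the whole spectrum of its mixing matrix was observed for decentralized SGD in \cite{VHJ22,TKS26}. Later sample-optimal methods also lose a logarithm in communication \cite{Y22,CWL26}. LMT \cite{HP25} avoids the logarithm by using more samples.

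\paragraph{Lower bounds.}
Chain constructions for stationary points are due to Carmon et al.\ \cite{C20}. Arjevani et al.\ \cite{A23} put the noise on the next unknown link, which they select with a smoothed indicator. Splitting a chain between distant agents goes back to \cite{AS15,S17}, and arguments based on the dependency graph of oracle calls to \cite{W18}. We use all of these ideas.

The result closest to Theorem~\ref{thm:lower} is that of Tyurin and Richt\'arik \cite{TR24}. For identical local objectives and zero-respecting methods, they prove a bound in terms of ball growth that loses a factor $1+\log n$. This loss is as large as the effect we want to detect. They also prove a diameter lower bound when only the average $f$ is smooth, which does not apply to smooth $f_i$. Tyurin \cite{T25} limits the benefit of lucky workers by requiring several coordinates to be found before a chain advances, and our block construction is related in spirit.

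Subdivided expanders, our extremal graphs, were used by Kovalev et al.\ \cite{K26} to obtain a logarithm in deterministic strongly convex optimization; see also \cite{YK26}. That logarithm comes from a mismatch between local and global smoothness. The per-step logarithm here comes from noise.

\paragraph{Semi-decentralized ML.}
Periodic global averaging has been added to gossip SGD \cite{C21}, to clustered local SGD \cite{G22} and to gradient tracking \cite{FJ24}. The probabilistic protocol is from \cite{WC23}. These works give upper bounds for particular algorithms.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\F$ for the Frobenius norm, $[n]=\{1,\dots,n\}$, $\one$ for the all-one vector and $J=\one\one^\top/n$. The symbols $\lesssim,\gtrsim,O,\Omega,\Theta$ hide absolute constants only. Logarithms are natural unless a base is shown, and $1/0=\infty$.

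\section{Preliminaries}

\subsection{Communication graph and mixing matrix}
The agents are the vertices of an undirected graph $\cG$ with distance $\dist$ and diameter $D\in[1,\infty]$. Let $\cB(i,r)=\{j:\dist(i,j)\le r\}$.

\begin{definition}[Mixing matrix and mixing rate \cite{WC23}]
A mixing matrix of $\cG$ is a nonnegative doubly stochastic matrix $W$ whose positive entries are exactly those on the diagonal and on the edges. Its mixing rate is $\lambda_w=1-\|W-J\|^2$.
\end{definition}

\begin{definition}[Pooling time and separation]
The pooling time of agent $i$ is
\[
\tau_i:=\min\{t\in\{1,2,\dots\}:\ t\,|\cB(i,t-1)|\ge s\}.
\]
Let $\tmax$ be the largest and $\tmed$ the $\lceil n/2\rceil$-th largest of the $\tau_i$. The separation $\sep(\cG)\in[1,\infty]$ is the largest distance between two sets that each contain at least $n/8$ agents.
\end{definition}
Up to a constant, $\tau_i$ is the time needed to draw $\sigma^2/\epsilon^2$ samples and bring them to agent $i$. Note that $\tau_i\ge s/n$.

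\subsection{Stochastic gradient methods}\label{sec:model}
In a \emph{call}, agent $i$ chooses $x\in\R^d$ and $z\in[m]$ and receives $\ell_i(x;z)$ and $\nabla\ell_i(x;z)$. In a \emph{round}, each agent makes up to $B$ successive calls, and then one exchange takes place. In a gossip round, each agent may send anything it knows to its neighbors. In a server round, it may send anything it knows to all agents.

An algorithm may use a shared random seed and may know the network, $d$, $m$ and all problem parameters. It learns about the losses only through calls. The stopping round $K$ and the output $\hat x$ may be chosen by an observer who sees the history of all agents. This allows the network average as an output. The class contains methods with local updates, momentum or variance reduction.\footnote{An iteration of \texttt{PISCO} has two exchanges of the same type. It can be simulated in at most four rounds on average, by drawing the type from the seed and waiting for the server when needed.}

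\subsection{Averaging techniques}\label{sec:avg}
Our algorithm needs much less than this model allows. It uses three linear operations, each of which sends at most one vector of $\R^d$ per link, direction and round.

\paragraph{Exact averaging.} Multiplication by $J$ takes one server round, or $2D$ gossip steps up and down a shortest-path tree. Put $\omega:=\min\{1/p,D\}$. We wait for the server if $p\ge1/2$ or $1/p\le D$, and use the tree otherwise. A gossip step that falls on a server round is postponed. The expected cost is at most $4\omega$ rounds.

\paragraph{Chebyshev gossip.} Suppose $\lambda_w>0$, and let $\beta=\sqrt{1-\lambda_w}$ and $W_s=(W+W^\top)/2$. With $\mathsf T_t$ the Chebyshev polynomial of degree $t\ge1$, set $P_t=\mathsf T_t(W_s/\beta)/\mathsf T_t(1/\beta)$, or $P_t=J$ if $\beta=0$. Multiplication by $P_t$ takes $t$ gossip steps.

\paragraph{Pooling.} Let $r=\tmax-1$. Choose a maximal set of centers with pairwise distances greater than $2r$. Each agent joins the cluster of its nearest center, with ties broken by a fixed order of the centers. Let $\Pi$ be the orthogonal projection that averages within each cluster. Multiplication by $\Pi$ takes $4r$ gossip steps (Lemma~\ref{lem:avg}).

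\section{Proposed \alg{} Algorithm}\label{sec:alg}

The columns of $X^k,Y^k,G^k\in\R^{d\times n}$ are the agents' models $x_i^k$, tracking variables and stochastic gradients. The operation $\mathrm{Sample}(X)$ lasts $R$ rounds. In it, each agent $i$ averages $BR$ gradients $\nabla\ell_i(x_i;z)$ with independent uniform indices $z$.

\begin{algorithm}[h]
\caption{Pooled gradient tracking (\alg)}\label{alg:pgt}
\begin{algorithmic}[1]
\State \textbf{input:} $X^0=x^0\one^\top$, step size $\eta$, iteration count $H$, sampling length $R$, matrices $M_0,M$.
\State \textbf{initialize:} $G^0=\mathrm{Sample}(X^0)$ and $Y^0=G^0M_0$.
\For{$k=0,\dots,H-1$}
\State $X^{k+1}=(X^k-\eta Y^k)M$
\State $G^{k+1}=\mathrm{Sample}(X^{k+1})$
\State $Y^{k+1}=(Y^k+G^{k+1}-G^k)M$
\EndFor
\State \textbf{output:} $\hat x=x_i^k$, with $(i,k)$ uniform on $[n]\times\{0,\dots,H-1\}$.
\end{algorithmic}
\end{algorithm}

We take $\eta=1/(8L)$ and $H=\lceil68N\rceil$. The other parameters depend on which kind of averaging is cheaper.
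\begin{itemize}
\item \emph{Exact mode}, used if $\omega\le\lambda_w^{-1/2}+\tmax$. Set $M=M_0=J$ and $R=1+\lceil16s/n\rceil$.
\item \emph{Pooled mode}, used otherwise. Set $M=\Pi P_t$ with $t=\lceil2/\sqrt{\lambda_w}\rceil$, and $R=16\tmax$. With $\zeta$ as in \eqref{eq:zeta} below, let $t_0=\lceil\lambda_w^{-1/2}\log(2+\zeta^2/(L\Delta))\rceil$. Set $M_0=\Pi P_{t_0}$ if $t_0\le\omega$, and $M_0=J$ otherwise.
\end{itemize}
In pooled mode, $P_t$ halves the disagreement between agents, which is enough for a step size of order $1/L$. The factor $\Pi$ brings the noise at each agent down to order $\epsilon$. The initial heterogeneity is handled once, by $M_0$.

\section{Theoretical Guarantees}

\subsection{Assumptions}
The three assumptions are those of \cite{WC23}.

\begin{assump}[Semi-decentralized network]\label{as:net}
Each round is a server round with probability $p$, independently of everything else, and $p+\lambda_w>0$.
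\end{assump}
\begin{assump}[Smoothness]\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz, and $f(x^0)-\inf f\le\Delta$.
\end{assump}
\begin{assump}[Bounded variance]\label{as:var}
For all $i$ and $x$, $\frac1m\sum_{z}\|\nabla\ell_i(x;z)-\nabla f_i(x)\|^2\le\sigma^2$.
\end{assump}
We also fix $\zeta\in[0,\infty]$ such that
\begin{equation}\label{eq:zeta}
\frac1n\sum_{i=1}^n\|\nabla f_i(x^0)-\nabla f(x^0)\|^2\le\zeta^2.
\end{equation}
This is no restriction, because all our bounds remain finite for $\zeta=\infty$.

Call an algorithm \emph{$\epsilon$-accurate} if $\E\|\nabla f(\hat x)\|^2\le\epsilon^2$ on every instance, with any $d$ and $m$, that satisfies Assumptions~\ref{as:smooth}--\ref{as:var} and \eqref{eq:zeta}. Let $K^\star(\cG,p)$ be the infimum of the worst-case value of $\E K$ over all $\epsilon$-accurate algorithms. The rate we will establish is
\begin{equation}\label{eq:rate}
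\cK(\lambda):=N\left(\frac sn+\min\Big\{\frac1p,\frac{\log(2+\lambda s)}{\sqrt\lambda}\Big\}\right)
+\min\left\{\frac1p,\ \frac1{\sqrt\lambda}\log\Big(2+\min\Big\{\frac{\zeta^2}{L\Delta},n\sqrt\lambda\Big\}\Big)\right\}.
\end{equation}

\subsection{Convergence analysis of \alg}
The first theorem is proved in Appendix~\ref{app:upper}.

\begin{thm}[Convergence rate]\label{thm:upper}
Let Assumptions~\ref{as:net}--\ref{as:var} and \eqref{eq:zeta} hold, and let $N\ge1$. Then \alg{} is $\epsilon$-accurate. The averages $\bar x^k=X^k\one/n$ also satisfy $\frac1H\sum_{k<H}\E\|\nabla f(\bar x^k)\|^2\le\epsilon^2$. The number of rounds obeys
\begin{equation}\label{eq:upper}
\E K\lesssim N\Big(\frac sn+\min\Big\{\frac1p,D,\frac1{\sqrt{\lambda_w}}+\tmax\Big\}\Big)
+\min\Big\{\frac1p,D,\frac{\log(2+\zeta^2/(L\Delta))}{\sqrt{\lambda_w}}\Big\}\lesssim\cK(\lambda_w).
\end{equation}
\end{thm}
Since $\log(2+y)\le1+\sqrt y$, the network overhead in $\cK(\lambda_w)$ is at most $2/\lambda_p+\sqrt s$. Its order therefore never exceeds that of the overhead $(1+\sqrt{T_os})/\lambda_p^2$ in \cite{WC23}.

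\subsection{Lower bounds and optimality}
The next two theorems are proved in Appendices~\ref{app:lower} and~\ref{app:minimax}. In both, $C_1$ is an absolute constant, and $p\in[0,1]$, $B\ge1$, $\sigma\ge0$ and $\zeta\in[0,\infty]$ are arbitrary.

\begin{thm}[Lower bound for every graph]\label{thm:lower}
If $N\ge C_1$, then every graph $\cG$ satisfies
\[
K^\star(\cG,p)\gtrsim N\Big(\frac sn+\min\Big\{\frac1p,\ \sep(\cG)+\tmed\Big\}\Big).
\]
\end{thm}

\begin{thm}[Minimax round complexity]\label{thm:minimax}
Let $N\ge C_1$, $n\ge6$ and $\lambda\in[n^{-2},1/2]$. Over all networks on $n$ agents with mixing rate $\lambda$,
\[
\max_{(\cG,W):\ \lambda_w=\lambda}K^\star(\cG,p)=\Theta\big(\cK(\lambda)\big).
\]
The lower bound is attained on a graph that depends only on $n$ and $\lambda$.
\end{thm}

A new instance is needed for the following reason. With the oracle of \cite{A23}, each call reveals the next coordinate of a chain with probability about $\epsilon^2/\sigma^2$. In a large network some agent succeeds at once, and the server can broadcast what it found. We replace each coordinate by a long vector of random signs. A call reveals a fixed fraction, about $\epsilon^2/\sigma^2$, of the next vector, and the chain advances only when most of that vector has been guessed. Early success then has a probability that is exponentially small in the dimension, so we can take a union bound over any number of agents.

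Theorem~\ref{thm:minimax} also shows when linear speedup in $n$ and $B$ is possible. The proof is in Appendix~\ref{app:cor}.

\begin{corollary}[Threshold for linear speedup]\label{cor:speedup}
In the setting of Theorem~\ref{thm:minimax}, let $\Lambda=\min\{1/p,\ \lambda^{-1/2}\log(2+n\sqrt\lambda)\}$. Then $\cK(\lambda)\le2N(s/n+\Lambda)$. Conversely, if $\cK(\lambda)\le ANs/n$ for some $A\ge1$, then $s/n\ge\Lambda/(2A^2)$.
\end{corollary}
Thus a method that runs in $O(Ns/n)$ rounds on the worst graph must use $\Omega(N\Lambda)$ rounds. Since $Ns/n=(nBL\Delta/\sigma^2)(s/n)^2$, the optimal transient time is $\Theta(nBL\Delta\Lambda^2/\sigma^2)$.

\begin{remark}[Decentralized case]
Let $p=0$ and $\zeta^2\lesssim L\Delta$. By Theorem~\ref{thm:minimax}, the noiseless rate $O(N/\sqrt\lambda)$ is achievable on all graphs with mixing rate $\lambda$ if and only if $B=\Omega(\lambda\sigma^2/\epsilon^2)$. LMT \cite{HP25} reaches this rate with $B$ of order $\sqrt\lambda\,\sigma^2/\epsilon^2$, which is larger by a factor $\lambda^{-1/2}$.
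\end{remark}

\begin{remark}[Federated case and local updates]
For $p=1$ the complexity is $\Theta(N(1+s/n))$. For every $p$, the lower bounds allow $B$ adaptive local steps per round, while \alg{} only forms mini-batches. Under these assumptions, local updates therefore improve the minimax rate by at most a constant factor.
\end{remark}

\begin{remark}[Specific networks]
Let $\zeta^2\lesssim L\Delta$. Theorems~\ref{thm:upper} and~\ref{thm:lower} match on any fixed graph with $\tmax\lesssim\tmed$ and $\sep(\cG)\gtrsim\min\{D,\lambda_w^{-1/2}\}$. This gives $K^\star=\Theta(N(s/n+\min\{1/p,\Upsilon\}))$ with $\Upsilon=n$ on rings, $\Upsilon=\sqrt n$ on square tori, $\Upsilon=\sqrt{\log n}+\tmax$ on hypercubes, and $\Upsilon=\log(2+s)$ on bounded-degree expanders.
\end{remark}

\begin{remark}[Poorly-connected networks]
For $0<\lambda<n^{-2}$ the minimax rate is $\Theta(N(s/n+\min\{1/p,n\}))$. The upper bound follows from $D<n$. For the lower bound, take the graph of Lemma~\ref{lem:graph} for the rate $n^{-2}$ and mix its matrix with the identity. For $\lambda=0$, the graph without edges gives $\Theta(N(s/n+1/p))$.
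\end{remark}

\section{Conclusions}
We have determined the round complexity of nonconvex stochastic optimization over semi-decentralized networks up to absolute constants. Each descent step pays for mixing and for gathering about $\sigma^2/\epsilon^2$ samples in one place. The second cost is the source of the logarithm, and a server caps both network costs at $1/p$.

The results are theoretical and have some limits. They concern a different algorithm from \texttt{PISCO}, and \alg{} needs the graph and the problem parameters in advance. The lower bounds use high dimension and datasets of size $\Theta(1+\sigma^2/\epsilon^2)$. For $\lambda_w>1/2$ the bound $\cK(\lambda_w)$ holds, but we do not claim that it is tight as $\lambda_w\to1$. Matching bounds for every individual graph remain open.

\appendix
\section{Technical Lemmas}

\subsection{Properties of the averaging operations}

\begin{lemma}[Chebyshev gossip and pooling]\label{lem:avg}
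Let $\lambda_w>0$.
\begin{enumerate}
\item[(a)] $P_t$ is symmetric, $P_t\one=\one$, $\|P_t\|\le1$ and $\|P_t-J\|\le2e^{-t\sqrt{\lambda_w}}$. Also $(P_t)_{ij}=0$ when $\dist(i,j)>t$.
\item[(b)] Multiplication by $\Pi$ takes $4(\tmax-1)$ gossip steps, and $s\|\Pi\|_\F^2\le n\tmax$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $\beta=0$, the graph is complete and the claims are clear. Otherwise the eigenvalues of $W_s$ on $\one^\perp$ lie in $[-\beta,\beta]$, so $\|P_t-J\|\le1/\mathsf T_t(1/\beta)\le1$. Moreover,
\[
\mathsf T_t(1/\beta)=\cosh\big(t\operatorname{artanh}\sqrt{\lambda_w}\big)\ge\tfrac12e^{t\sqrt{\lambda_w}}.
\]
The other claims hold because $P_t$ is a polynomial of degree $t$ in $W_s$ that takes the value $1$ at $1$.

(b) Let $r=\tmax-1$. By maximality, each agent is within distance $2r$ of its center. A shortest path from an agent to its center stays in the cluster, since a center preferred by a vertex on the path would also be preferred by the agent. So each cluster has a spanning tree of depth at most $2r$, and summing and broadcasting on it takes $4r$ steps.

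The cluster of a center $c$ contains $\cB(c,r)$, and $\tmax|\cB(c,r)|\ge s$ because $\tmax\ge\tau_c$. Sum this inequality over the clusters, whose number is $\|\Pi\|_\F^2$.
\end{proof}

The next lemma applies Tanner's expansion argument \cite{T84} to Chebyshev polynomials, which were used to bound diameters in \cite{CFM94}.

\begin{lemma}[Growth of balls]\label{lem:balls}
If $\lambda=\lambda_w>0$, then
\[
\tmax\lesssim\frac sn+\frac{\log(2+\lambda s)}{\sqrt\lambda},\qquad D\lesssim\frac{\log(2+n\sqrt\lambda)}{\sqrt\lambda}.
\]
\end{lemma}
\begin{proof}
Let $t\ge1$, $S=\cB(i,t)$ and $v=P_t\one_S$, where $\one_S$ is the indicator vector of $S$. The vector $v$ is supported on $\cB(i,2t)$, its entries sum to $|S|$, and $\|v\|^2\le|S|^2/n+4e^{-2t\sqrt\lambda}|S|$. By Cauchy--Schwarz, $|S|^2\le|\cB(i,2t)|\,\|v\|^2$. The graph is connected, so $S=[n]$ or $|S|>t$. In both cases,
\begin{equation}\label{eq:growth}
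\frac1{|\cB(i,2t)|}\le\frac1n+\frac{4e^{-2t\sqrt\lambda}}t.
\end{equation}
Take $t=\lceil s/n+2\lambda^{-1/2}\log(2+\lambda s)\rceil\ge\lambda^{-1/2}$. Then
\[
\frac{s}{2t\,|\cB(i,2t)|}\le\frac12+\frac{2\lambda s}{(2+\lambda s)^4}\le1,
\]
so $\tau_i\le2t+1$.

Now take $t=\lceil2\lambda^{-1/2}\log(2+n\sqrt\lambda)\rceil$. The last term of \eqref{eq:growth} is at most $4\sqrt\lambda/(2+n\sqrt\lambda)^4<1/n$. Every ball of radius $2t$ thus has more than $n/2$ agents, and $D\le4t$.
\end{proof}

\subsection{Consensus error and descent}

\begin{lemma}[Gradient tracking with pooled noise]\label{lem:gt}
Let Assumptions~\ref{as:smooth}--\ref{as:var} and \eqref{eq:zeta} hold, and let $\eta=1/(8L)$. Suppose that both $A\in\{M,M_0\}$ satisfy
\[
AJ=JA=J\qquad\text{and}\qquad\frac{\sigma^2}{BR}\cdot\frac{\|A\|_\F^2}n\le\delta^2.
\]
Suppose also that $\|M-J\|\le1/2$, and that $M_0=J$ or $\zeta^2\|M_0-J\|^2\le L\Delta$. Then
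\[
\frac1H\sum_{k=0}^{H-1}\E\Big[\|\nabla f(\bar x^k)\|^2+\frac{L^2}n\sum_{i=1}^n\|x_i^k-\bar x^k\|^2\Big]\le\frac{17L\Delta}H+4\delta^2.
\]
\end{lemma}
\begin{proof}
For a random $d\times n$ matrix $V$, define the norm $|V|=(\E\|V\|_\F^2/n)^{1/2}$. Let $\Phi_x^k=X^k(I-J)$ and $\Phi_y^k=Y^k(I-J)$. Write $G^k=U^k+E^k$, where $U^k$ has columns $\nabla f_i(x_i^k)$. Set
\[
\mathsf x_k=|\Phi_x^k|,\qquad\mathsf y_k=|\Phi_y^k|,\qquad\mathsf u_k=|U^kJ|,\qquad\mathsf g_k=(\E\|\nabla f(\bar x^k)\|^2)^{1/2},
\]
and let $\mathsf x,\mathsf y,\mathsf u,\mathsf g$ be their root mean squares over $0\le k<H$.

\emph{Noise.} Given the past, the columns of $E^k$ are independent and centered, with variance at most $\sigma^2/(BR)$. Hence $|E^kA|^2\le\sigma^2\|A\|_\F^2/(nBR)$ for every fixed matrix $A$. For $A\in\{M,M_0\}$ we have $\|A\|_\F^2=\|A-J\|_\F^2+\|J\|_\F^2$. Therefore
\begin{equation}\label{eq:noise}
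|E^kJ|\le\delta,\qquad|E^k(M-J)|\le\delta,\qquad\mathsf y_0^2\le L\Delta+\delta^2.
\end{equation}
The last bound uses $\Phi_y^0=U^0(I-J)(M_0-J)+E^0(M_0-J)$.

\emph{Consensus and tracking errors.} By induction $Y^kJ=G^kJ$, so $X^{k+1}J=X^kJ-\eta G^kJ$. Also,
\[
\Phi_x^{k+1}=(\Phi_x^k-\eta\Phi_y^k)(M-J),\qquad\Phi_y^{k+1}=(\Phi_y^k+G^{k+1}-G^k)(M-J).
\]
Smoothness gives $|U^{k+1}-U^k|\le L|X^{k+1}-X^k|\le L(\mathsf x_{k+1}+\mathsf x_k+\eta\mathsf u_k+\eta\delta)$. With \eqref{eq:noise},
\[
\mathsf x_{k+1}\le\tfrac12(\mathsf x_k+\eta\mathsf y_k),\qquad
\mathsf y_{k+1}\le\tfrac12\mathsf y_k+\tfrac L2(\mathsf x_{k+1}+\mathsf x_k+\eta\mathsf u_k+\eta\delta)+2\delta.
\]
Take root mean squares, using Minkowski's inequality and $\mathsf x_0=0$. This yields
\[
\mathsf x\le\eta\mathsf y,\qquad\frac{\mathsf y}2\le\frac{\mathsf y_0}{\sqrt H}+L\mathsf x+\frac{\mathsf u}{16}+\frac{33}{16}\delta.
\]
The first inequality says $\mathsf y/2\ge4L\mathsf x$, so $3L\mathsf x\le\mathsf y_0/\sqrt H+\mathsf u/16+33\delta/16$. Squaring gives
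\begin{equation}\label{eq:cons}
2L^2\mathsf x^2\le\frac{2\mathsf y_0^2}{3H}+\frac{\mathsf u^2}{384}+\frac{363}{128}\delta^2.
\end{equation}

\emph{Descent.} Let $\bar u^k=U^k\one/n$, so that $\E\|\bar u^k\|^2=\mathsf u_k^2$ and $\E\|\bar u^k-\nabla f(\bar x^k)\|^2\le L^2\mathsf x_k^2$. By smoothness,
\begin{align*}
\E f(\bar x^{k+1})-\E f(\bar x^k)&\le-\eta\,\E\langle\nabla f(\bar x^k),\bar u^k\rangle+\frac{L\eta^2}2(\mathsf u_k^2+\delta^2)\\
&\le-\frac\eta2\Big(\mathsf g_k^2+\frac78\mathsf u_k^2-L^2\mathsf x_k^2-\frac{\delta^2}8\Big).
\end{align*}
Summing over $k$ gives $\mathsf g^2+\frac78\mathsf u^2\le16L\Delta/H+L^2\mathsf x^2+\delta^2/8$. Add $L^2\mathsf x^2$ to both sides and apply \eqref{eq:cons} to get
\[
\mathsf g^2+L^2\mathsf x^2\le\frac{16L\Delta+\mathsf y_0^2}H+3\delta^2.
\]
The bound on $\mathsf y_0$ in \eqref{eq:noise} completes the proof.
\end{proof}

\subsection{A hard instance}\label{app:instance}
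By translation we may take $x^0=0$. Fix $T\ge2$, a dataset size $m$, and a multiple $q$ of $m$. A point $x\in\R^{Tq}$ consists of blocks $x_{[1]},\dots,x_{[T]}\in\R^q$. The instance hides unit vectors $u_1,\dots,u_T\in\{\pm q^{-1/2}\}^q$.

Split $[q]$ into $m$ groups of equal size. For $z\in[m]$, let $u_j^z$ equal $mu_j$ on the $z$-th group and zero elsewhere. Then
\begin{equation}\label{eq:mask}
\frac1m\sum_zu_j^z=u_j,\qquad\|u_j^z-u_j\|^2=m-1.
\end{equation}
Fix a nonincreasing $C^\infty$ function $\psi:\R\to[0,1]$ with $\psi=1$ on $(-\infty,1]$ and $\psi=0$ on $[2,\infty)$. For $y,v\in\R^q$, define
\begin{align*}
\Gamma_v(y)&=\psi(4\|y-v\|)^2,&\chi(y)&=\psi(\|y\|/2),\\
\Psi_v(y)&=\chi(y)\big(24-\|y\|^2+2\langle v,y\rangle\big),&\phi(y)&=\tfrac12\max\{\|y\|-1,0\}^2.
\end{align*}
The gate $\Gamma_v$ equals $1$ when $\|y-v\|\le1/4$. It vanishes, together with its gradient, when $\|y-v\|\ge1/2$. The reward $\Psi_v$ is affine in $v$. For a unit vector $u$, we have $\Psi_u(y)=\chi(y)(25-\|y-u\|^2)\in[0,25]$.

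Link $j$ of the chain is given to a nonempty set $S_j\subseteq[n]$. Put $\kappa_j=n/|S_j|$, and assume $\kappa_j\le8$ for $j\ge2$. For $j\ge2$, let
\[
\gamma_{ij}(x)=\mathbb I\{i\in S_j\}\,\Gamma_{u_{j-1}}(x_{[j-1]}),\qquad
\xi_j(x;z)=2\kappa_j\,\chi(x_{[j]})\,\langle u_j^z-u_j,x_{[j]}\rangle.
\]
For each level $e\in[T]$, define a local objective, a noise term and a sample loss:
\begin{align*}
F_i^e(x)&=\tfrac12\|x_{[1]}\|^2-\kappa_1\mathbb I\{i\in S_1\}\langle u_1,x_{[1]}\rangle+\sum_{j=2}^T\phi(x_{[j]})-\sum_{j=2}^e\kappa_j\gamma_{ij}(x)\Psi_{u_j}(x_{[j]}),\\
Z_i^1&=0,\qquad Z_i^e=(1-\gamma_{ie})Z_i^{e-1}+\gamma_{ie}\,\xi_e\quad(e\ge2),\\
\ell_i^e(x;z)&=F_i^e(x)-Z_i^e(x;z).
\end{align*}
The instance is level $T$, and the lower levels are used only in the analysis. Its global objective is
\[
F(x):=\frac1n\sum_iF_i^T(x)=\tfrac12\|x_{[1]}-u_1\|^2-\tfrac12+\sum_{j=2}^T\Big(\phi(x_{[j]})-\Gamma_{u_{j-1}}(x_{[j-1]})\Psi_{u_j}(x_{[j]})\Big).
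\]

\begin{lemma}[Properties of the instance]\label{lem:inst}
There is an absolute constant $C_0\ge1$ for which the following hold.
\begin{enumerate}
\item[(a)] Each $\nabla F_i^T$ is $C_0$-Lipschitz, $F(0)-\inf F\le25T$, and $\frac1n\sum_i\|\nabla F_i^T(0)-\nabla F(0)\|^2=\kappa_1-1$.
\item[(b)] $\sum_zZ_i^T(\cdot;z)=0$, and $\|\nabla Z_i^T(x;z)\|^2\le C_0(m-1)$ for all $x$ and $z$.
\item[(c)] If $\|x_{[T]}-u_T\|>1/4$, then $\|\nabla F(x)\|\ge1/4$.
\item[(d)] The function $\ell_i^e(\cdot;z)$ does not depend on $u_{e+1},\dots,u_T$. It depends on $u_e$ only if $i\in S_e$, and for $e\ge2$ only through $u_e^z$.
\item[(e)] Suppose $\|x_{[j]}-u_j\|\ge1/2$ for every $j$ with $e\le j<T$ and $i\in S_{j+1}$. Then $\ell_i^e(\cdot;z)$ and $\ell_i^T(\cdot;z)$ have the same value and gradient at $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The Hessian of a radial function $g(\|y\|)$ has eigenvalues $g''(\|y\|)$ and $g'(\|y\|)/\|y\|$. The profiles of $\Gamma_u$ and $\chi$ are constant near zero, and $\chi$ vanishes for $\|y\|\ge4$. So for unit $u$, the functions $\Gamma_u$ and $\Psi_u$ and their first two derivatives are bounded in norm by an absolute constant. The same then holds for each link $\kappa_j\gamma_{ij}\Psi_{u_j}$.

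Links with even $j$ act on disjoint pairs of blocks, and so do links with odd $j$. The Hessian of their sum is therefore bounded independently of $T$. The remaining terms are separable over blocks and have $1$-Lipschitz gradients, since $\phi$ is half the squared distance to a convex set.

At $x=0$ all gates and their gradients vanish. Hence $F(0)=0$ and $\nabla F_i^T(0)=-\kappa_1\mathbb I\{i\in S_1\}(u_1,0,\dots,0)$, which gives the stated identity. Finally, $F\ge-\frac12-25(T-1)$.

(b) The first claim follows from \eqref{eq:mask}, because $Z_i^T$ is a combination of the $\xi_j$ with weights that do not depend on $z$.

For the second claim we drop the index $i$. By \eqref{eq:mask}, $|\xi_j|$ and $\|\nabla\xi_j\|$ are at most $\Xi:=C\sqrt{m-1}$ for an absolute constant $C$. Each step of the recursion is a convex combination, so $|Z^j|\le\Xi$. Let $\pi_j=\prod_{l=j+1}^T(1-\gamma_l)$. Since $\pi_j\gamma_j=\pi_j-\pi_{j-1}$, we have $\sum_{j\ge2}\pi_j\gamma_j\le1$. Differentiating the recursion gives
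\[
\nabla Z^T=\sum_{j=2}^T\pi_j\gamma_j\nabla\xi_j+\sum_{j=2}^T\pi_j(\xi_j-Z^{j-1})\nabla\gamma_j.
\]
The first sum has norm at most $\Xi$. The vectors $\nabla\gamma_j$ lie in different blocks, and $\|\nabla\gamma_j\|^2\le64\|\psi'\|_\infty^2\gamma_j$ because the gate is a square. So the squared norm of the second sum is at most
\[
256\,\Xi^2\|\psi'\|_\infty^2\sum_j\pi_j^2\gamma_j\le256\,\Xi^2\|\psi'\|_\infty^2.
\]

(c) Let $j$ be the first index with $\rho:=\|x_{[j]}-u_j\|>1/4$, and put $y=x_{[j]}$. Let $\partial$ denote the derivative in block $j$ along the unit vector $(y-u_j)/\rho$. We have $\partial\Gamma_{u_j}\le0$ and $\Psi_{u_{j+1}}\ge0$, so link $j+1$, if present, contributes a nonnegative amount to $\partial F$. If $j=1$, then $\partial F\ge\rho>1/4$.

Let $j\ge2$. Then $\Gamma_{u_{j-1}}(x_{[j-1]})=1$, so $\partial F\ge\partial\phi-\partial\Psi_{u_j}$. For $\|y\|\ge1$,
\[
\partial\|y\|=\frac{\langle y,y-u_j\rangle}{\|y\|\rho}\ge\frac{\|y\|-1}{\|y\|+1}\ge0.
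\]
It follows that $\partial\phi\ge0$ always, and $\partial\phi\ge1/3$ if $\|y\|\ge2$. It also follows that $\partial\chi\le0$, with equality unless $2\le\|y\|\le4$, in which case $\rho\le5$. Thus
\[
-\partial\Psi_{u_j}=2\rho\chi-(25-\rho^2)\,\partial\chi\ge2\rho\chi.
\]
This is always nonnegative, and it is at least $1/2$ if $\|y\|\le2$. In both cases $\partial F\ge1/3$.

(d) The case $e=1$ is immediate. For $e\ge2$, we have $\kappa_e\Psi_{u_e}+\xi_e=\kappa_e\Psi_{u_e^z}$, and hence
\[
\ell_i^e=F_i^{e-1}-(1-\gamma_{ie})Z_i^{e-1}-\kappa_e\gamma_{ie}\Psi_{u_e^z}(x_{[e]}).
\]
Here $F_i^{e-1}$, $Z_i^{e-1}$ and $\gamma_{ie}$ involve only $u_1,\dots,u_{e-1}$, and $\gamma_{ie}=0$ for $i\notin S_e$.

(e) The hypothesis gives $\gamma_{ij}(x)=0$ and $\nabla\gamma_{ij}(x)=0$ for all $j>e$.
\end{proof}

\subsection{Bounding the progress of an algorithm}

\begin{lemma}[Guessing a block]\label{lem:guess}
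Let $u$ be uniform on $\{\pm q^{-1/2}\}^q$. Suppose a deterministic procedure adaptively reads at most $m/4$ of the $m$ groups of $u$ and then outputs $y\in\R^q$. Then $\Pr(\|y-u\|<1/2)\le e^{-q/32}$.
\end{lemma}
\begin{proof}
Condition on everything the procedure has read. Then $y$ is fixed, and at least $3q/4$ unread signs are independent and uniform. Each unread coordinate $l$ has $y_lu_l\le0$ with probability at least $1/2$, and in that case it adds at least $1/q$ to $\|y-u\|^2$. The event requires fewer than $q/4$ such coordinates, while their expected number is at least $3q/8$. Hoeffding's inequality bounds its probability by $\exp(-2(q/8)^2/q)$.
\end{proof}

All our lower bounds are special cases of the next proposition. Let $c_0=1/(1600C_0)$.

\begin{proposition}\label{prop:main}
Let $2\le T\le c_0N$. Suppose that nonempty sets $S_1,\dots,S_T\subseteq[n]$ and integers $t_1\ge0$ and $t_2,\dots,t_{T-1}\ge1$ satisfy:
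\begin{enumerate}
\item[(i)] $64\epsilon^2(n/|S_1|-1)\le\zeta^2$, and $|S_j|\ge n/8$ for $j\ge2$;
\item[(ii)] $t_1\le\dist(S_1,S_2)$;
\item[(iii)] $t_j\,|S_j\cap\cB(i,t_j-1)|\le c_0s$ for all $2\le j<T$ and $i\in S_{j+1}$.
\end{enumerate}
Then $K^\star(\cG,p)\ge\frac1{64}\sum_{j=1}^{T-1}\min\{t_j,1/p\}$.
\end{proposition}
\begin{proof}
\emph{Step 1: scaling.} Let $m=1+\lfloor4c_0\sigma^2/\epsilon^2\rfloor$, so that $Bc_0s\le m/4$. Choose a multiple $q$ of $m$ with
\begin{equation}\label{eq:q}
\Big(1+nBT\sum_jt_j\Big)e^{-q/32}\le\frac14.
\end{equation}
Put $\theta=8\epsilon C_0/L$ and $\ell_i(x;z)=8\epsilon\theta\,\ell_i^T(x/\theta;z)$. By Lemma~\ref{lem:inst}(a) and (b), the $f_i$ are $L$-smooth, the gap is at most $1600C_0T\epsilon^2/L\le\Delta$, and the variance is at most $64\epsilon^2C_0(m-1)\le\sigma^2$. Condition (i) gives \eqref{eq:zeta}. So the instance is admissible for every choice of $u=(u_1,\dots,u_T)$.

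From now on we measure points in units of $\theta$. By Lemma~\ref{lem:inst}(c), an output with $\|\hat x_{[T]}-u_T\|\ge1/2$ has gradient norm at least $2\epsilon$.

Fix an $\epsilon$-accurate algorithm and draw the $u_j$ independently and uniformly. We may assume that every agent makes exactly $B$ calls per round and keeps running after the observer stops.

\emph{Step 2: epochs and a truncated run.} Divide the first rounds into consecutive epochs $1,\dots,T-1$. Epoch $e$ ends after $t_e$ rounds or with its first server round, whichever comes first. It is empty if $t_e=0$. The total length $K_0$ of the epochs depends only on the server schedule.

The \emph{truncated run} has the same seed, schedule and $u$ as the true run, but calls in epoch $e$ are answered using $\ell_i^e$ in place of $\ell_i^T$. Let $\tilde x$ be its output if it stops by round $K_0$, and let $\tilde x=0$ otherwise. Call the truncated run \emph{lucky} if one of the following occurs:
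\begin{itemize}
\item in some epoch $e$, for some $j$ with $e\le j<T$, an agent $i\in S_{j+1}$ queries a point $x$ with $\|x_{[j]}-u_j\|<1/2$;
\item $\|\tilde x_{[T]}-u_T\|<1/2$.
\end{itemize}
If it is not lucky, Lemma~\ref{lem:inst}(e) and induction over the calls show that the two runs coincide through round $K_0$. In that case $K\le K_0$ implies $\hat x=\tilde x$, and the output has gradient norm at least $2\epsilon$.

\emph{Step 3: the truncated run is rarely lucky.} Condition on the seed and the schedule. Say that one call \emph{precedes} another if its answer can reach the agent making the second call before that call is made. This is a fixed transitive relation. The query of a call is a function of the answers to the calls that precede it.

Fix a call of agent $i$ in epoch $e$, with query point $x$, and an index $e\le j<T$ with $i\in S_{j+1}$. Condition also on all $u_l$ with $l\ne j$. We claim that $x$ can be computed by adaptively reading at most $m/4$ groups of $u_j$.

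If $j>e$, then by Lemma~\ref{lem:inst}(d) no answer so far depends on $u_j$. Let $j=e$. Answers from earlier epochs do not depend on $u_e$. Within epoch $e$, at most $t_e-1$ exchanges occur before our call, and all of them are gossip exchanges. So the only preceding calls whose loss depends on $u_e$ are those made in epoch $e$ by agents in $S_e\cap\cB(i,t_e-1)$.

For $e=1$ this set is empty by (ii). For $e\ge2$, condition (iii) shows that there are at most $Bc_0s\le m/4$ such calls. By Lemma~\ref{lem:inst}(d), each can be answered by reading one group of $u_e$. Simulating the preceding calls in order proves the claim.

Lemma~\ref{lem:guess} now gives $\Pr(\|x_{[j]}-u_j\|<1/2)\le e^{-q/32}$. The same bound holds for $\tilde x_{[T]}$, because the truncated run never uses $u_T$. A union bound and \eqref{eq:q} show that the run is lucky with probability at most $1/4$.

By Markov's inequality, the output has gradient norm at least $2\epsilon$ with probability at most $1/4$. With Step 2, we conclude that $\Pr(K\le K_0)\le1/2$.

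\emph{Step 4: the epochs are long.} Let $\mu_j=\min\{t_j,1/p\}$ and $\mu=\sum_j\mu_j$. We may assume $\mu>0$. Call epoch $j$ short if its length is less than $\mu_j/8$. This requires a server round among the first $\lfloor\mu_j/8\rfloor$ rounds from its start, which has probability at most $p\mu_j/8\le1/8$.

By Markov's inequality, the sum of $\mu_j$ over the short epochs exceeds $\mu/2$ with probability at most $1/4$. Otherwise $K_0\ge\mu/16$. Hence $\Pr(K>\mu/16)\ge1/4$ and $\E K\ge\mu/64$. This expectation averages over $u$, so the bound holds for some fixed $u$.
\end{proof}

\subsection{An extremal graph}
We use the following standard fact. There is an absolute constant $c_1>0$ such that, for every $k\ge2$, some simple $3$-regular graph on $2k$ vertices has second smallest Laplacian eigenvalue at least $c_1$. For large $k$, this follows from the edge expansion of random cubic graphs \cite{B88} and Cheeger's inequality \cite{HLW06}. For the finitely many other $k$, any connected cubic graph will do.

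\begin{lemma}[Subdivided expander]\label{lem:graph}
For $n\ge6$ and $\lambda\in[n^{-2},1/2]$, there is a graph $\cG$ on $n$ agents with the following properties.
\begin{enumerate}
\item[(a)] It has a mixing matrix with $\lambda_w=\lambda$.
\item[(b)] $\sep(\cG)\gtrsim\lambda^{-1/2}$.
\item[(c)] $\lambda^{-1/2}+\tau_i\gtrsim\lambda^{-1/2}\log(2+\lambda s)$ for all $i$ and all $s\ge0$.
\item[(d)] If $3600\le\varrho\le n\sqrt\lambda$, there are sets with $|S_1|\ge n/(3\varrho)$, $|S_2|\ge n/2$ and $\dist(S_1,S_2)\gtrsim\lambda^{-1/2}\log\varrho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h=\max\{1,\lfloor1/(6\sqrt\lambda)\rfloor\}$. Then $\frac1{12}\lambda^{-1/2}\le h\le\lambda^{-1/2}$ and $6h\le n$. Take the cubic expander on $2k$ vertices, where $k=\lfloor n/(3h-1)\rfloor\ge2$, and call its vertices \emph{branch vertices}.

Replacing each of its $3k$ edges by a path of length $h$ gives $k(3h-1)$ vertices. Fewer than $3h$ vertices are missing, and we insert them into three of the paths, at most $h$ into each. The resulting graph $\cG_0$ has $n$ vertices. Its paths have lengths in $[h,2h]$ and total length $n+k$. Let $r_0=\lceil6(8+24/c_1)\rceil$. In $\cG$, two agents are adjacent when their distance in $\cG_0$ is at most $r_0$.

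(a) Let $\mathcal L$ be the Laplacian of $\cG_0$, and let $v\in\R^n$. Write $v^\top\mathcal Lv=\sum_aQ_a$, where $Q_a$ is the contribution of path $a$. Any two vertices $i,j$ of path $a$ satisfy $(v_i-v_j)^2\le2hQ_a$.

Assign each interior vertex $i$ to an endpoint $o(i)$ of its path, and each branch vertex to itself. A path has fewer than $2h$ interior vertices, and a branch vertex receives at most $6h$ vertices. With $\bar v$ the mean of $v$ over the branch vertices,
\begin{align*}
\sum_i(v_i-\bar v)^2&\le2\sum_i(v_i-v_{o(i)})^2+12h\sum_{j\text{ branch}}(v_j-\bar v)^2\\
&\le8h^2\sum_aQ_a+\frac{12h}{c_1}\sum_a2hQ_a\le\frac{r_0h^2}6\,v^\top\mathcal Lv.
\end{align*}
So the eigenvalues of $\mathcal L$ on $\one^\perp$ lie in $[6/(r_0h^2),6]$. The matrix $W'=(I-\mathcal L/6)^{r_0}$ is a mixing matrix of $\cG$ with $\|W'-J\|\le e^{-1/h^2}$. Its mixing rate is at least $1-e^{-2/h^2}\ge1/(2h^2)\ge\lambda$. By continuity, $(1-\alpha)I+\alpha W'$ has mixing rate exactly $\lambda$ for some $\alpha\in(0,1]$.

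(b) If $h<8$, use $\sep(\cG)\ge1$. Otherwise, number the vertices of each path $0,\dots,h'$, where $h'$ is its length. Put the positions in $(0,h'/8]\cup[7h'/8,h')$ into one set and the positions in $[3h'/8,5h'/8]$ into another. Each set receives at least $h'/8$ vertices from the path, and so at least $n/8$ in total. The distance between the two sets is at least $h/4$ in $\cG_0$, and at least $h/(4r_0)$ in $\cG$.

(c) Each path meets four others. So the vertices within $\cG_0$-distance $h$ of a union of $k'$ paths are covered by $5k'$ paths. A path has at most $3h$ vertices. Iterating, for any union $S$ of $k'$ paths and any $r\ge0$,
\begin{equation}\label{eq:nbhd}
|\{j:\dist(j,S)\le r\}|\le3hk'\,5^{\lceil r_0r/h\rceil}\le15hk'\,5^{r_0r/h}.
\end{equation}
Taking $k'=1$ and using $\tau_i\le he^{\tau_i/h}$, we get $s\le\tau_i|\cB(i,\tau_i-1)|\le15h^2e^{(2r_0+1)\tau_i/h}$. Since $\lambda h^2\le1$, it follows that $\log(2+\lambda s)\le\log17+(2r_0+1)\tau_i/h$. Multiply by $h$.

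(d) Let $k'=\lceil n/(\varrho h)\rceil$. Since $\varrho h\le n$, we have $k'\le2n/(\varrho h)$. There are at least $n/(2h)\ge k'$ paths, so we can take $S_1$ to be a union of $k'$ of them. Each vertex lies on at most three paths, so $|S_1|\ge k'h/3\ge n/(3\varrho)$.

Let $r=\lfloor(h/r_0)\log_5(\varrho/60)\rfloor$. By \eqref{eq:nbhd}, at most $n/2$ agents are within distance $r$ of $S_1$. Let $S_2$ consist of the others. Then $\dist(S_1,S_2)\ge r+1\gtrsim h\log\varrho$, because $\varrho/60\ge\sqrt\varrho$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\emph{Accuracy.} We check the hypotheses of Lemma~\ref{lem:gt} with $\delta^2=\epsilon^2/16$. Recall that $\sigma^2/B=s\epsilon^2$. In exact mode the hypotheses hold because $\|J\|_\F=1$ and $R\ge16s/n$.

In pooled mode, let $A=\Pi P_{t'}$ with $t'\ge1$. Then $AJ=JA=J$ and $A-J=\Pi(P_{t'}-J)$. Lemma~\ref{lem:avg} gives
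\[
\|A-J\|\le2e^{-t'\sqrt{\lambda_w}},\qquad
\frac{\sigma^2}{BR}\cdot\frac{\|A\|_\F^2}n\le\frac{s\epsilon^2}{16\tmax}\cdot\frac{\|\Pi\|_\F^2}n\le\frac{\epsilon^2}{16}.
\]
The second bound also holds for $A=J$, since $\|J\|_\F\le\|\Pi\|_\F$. The choice of $t$ gives $\|M-J\|\le2e^{-2}\le1/2$. If $M_0=\Pi P_{t_0}$, then
\[
\zeta^2\|M_0-J\|^2\le\frac{4\zeta^2}{(2+\zeta^2/(L\Delta))^2}\le L\Delta.
\]

Since $H\ge68N$, the right-hand side in Lemma~\ref{lem:gt} is at most $\epsilon^2/2$. This proves the claim about $\bar x^k$. The claim about $\hat x$ follows from
\[
\|\nabla f(x_i^k)\|^2\le2\|\nabla f(\bar x^k)\|^2+2L^2\|x_i^k-\bar x^k\|^2.
\]

\emph{Number of rounds.} In exact mode, the initialization and each iteration cost $O(s/n+\omega)$ rounds in expectation.

In pooled mode we have $1/p\ge\omega>2$, so a gossip step costs at most two rounds in expectation. An iteration then costs $O(\lambda_w^{-1/2}+\tmax)$ rounds, and the initialization costs $O(\tmax+\min\{\omega,t_0\})$.

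The rule for choosing the mode and $H\lesssim N$ give the first inequality in \eqref{eq:upper}. The second follows from Lemma~\ref{lem:balls} if $\lambda_w>0$, and is immediate if $\lambda_w=0$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $C_1=3/c_0$ and $T=\lfloor c_0N\rfloor\ge3$, so that $T-2\gtrsim N$. Take $S_1=[n]$ and $t_1=0$. The conditions of Proposition~\ref{prop:main} on $S_1$ and $t_1$ then hold for every $\zeta\ge0$. We prove three bounds.

\emph{Separation.} Let $S,S'$ be two sets that attain $\sep(\cG)$, and let $t$ be an integer with $1\le t\le\sep(\cG)$. Let $S_2,S_3,\dots$ alternate between $S$ and $S'$, and put $t_j=t$ for $j\ge2$. The intersections in (iii) are empty. Taking the supremum over $t$ gives
\begin{equation}\label{eq:lb1}
K^\star(\cG,p)\gtrsim N\min\{1/p,\sep(\cG)\}\ge N.
\end{equation}

\emph{Pooling time.} We claim that
\begin{equation}\label{eq:lb2}
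K^\star(\cG,p)\gtrsim N\min\{1/p,\tmed\}.
\end{equation}
Let $t=\lfloor c_0(\tmed-1)\rfloor$. If $t=0$, then $\tmed\lesssim1$ and \eqref{eq:lb1} suffices. Otherwise $t\gtrsim\tmed$. For $j\ge2$, put $t_j=t$ and $S_j=\{i:\tau_i\ge\tmed\}$, a set of at least $n/2$ agents. For each $i$ in this set, the definition of $\tau_i$ gives
\[
t\,|\cB(i,t-1)|\le c_0(\tmed-1)\,|\cB(i,\tmed-2)|<c_0s.
\]
So (iii) holds, and \eqref{eq:lb2} follows.

\emph{Samples.} The complete graph with $p=0$ can simulate any network round by round, drawing the server schedule from the shared seed. Apply \eqref{eq:lb2} to the complete graph, where $\tmed\ge s/n$. This gives $K^\star(\cG,p)\gtrsim Ns/n$.

Averaging the three bounds proves the theorem. \qed

\begin{remark}[Identical data]
If $S_j=[n]$ for all $j$, then all agents hold the same dataset. For $p=0$, the argument for \eqref{eq:lb2} then gives $\Omega(N\min_i\tau_i)$ rounds whenever $\min_i\tau_i\ge1+1/c_0$. For unit computation and link times, this is the bound of \cite[Theorem~1]{TR24} without the factor $1/(1+\log n)$, and for all randomized algorithms.
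\end{remark}

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

The upper bound is Theorem~\ref{thm:upper}. For the lower bound, take the graph of Lemma~\ref{lem:graph}. Parts (b) and (c) give
\[
\sep(\cG)+\tmed\gtrsim\lambda^{-1/2}\log(2+\lambda s).
\]
By Theorem~\ref{thm:lower}, $K^\star(\cG,p)$ is at least a constant times the first summand of \eqref{eq:rate}, the one proportional to $N$.

For the second summand, let $\varrho=\min\{\zeta^2/(L\Delta),n\sqrt\lambda\}$. If $\varrho<3600$, the second summand is at most a constant times the first. Otherwise, apply Proposition~\ref{prop:main} with $T=2$, the sets of Lemma~\ref{lem:graph}(d), and $t_1=\dist(S_1,S_2)$. Condition (iii) is vacuous. Condition (i) holds because $N\ge C_1\ge192$ and
\[
\frac{64\epsilon^2n}{|S_1|}\le192\epsilon^2\varrho\le\frac{192\zeta^2}N\le\zeta^2.
\]
Therefore $K^\star(\cG,p)\gtrsim\min\{1/p,\ \lambda^{-1/2}\log(2+\varrho)\}$, which is the second summand. \qed

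\section{Proof of Corollary~\ref{cor:speedup}}\label{app:cor}

Put $a=n\sqrt\lambda$ and $y=s\sqrt\lambda/n$, so that $\lambda s=ay$. Since $\log(2+ay)\le\log(2+a)+y$, the first minimum in \eqref{eq:rate} is at most $\Lambda+s/n$. The second summand of \eqref{eq:rate} is at most $\Lambda$. This proves the upper bound.

Now suppose $\cK(\lambda)\le ANs/n$. Then $1/p\le As/n$ or $\log(2+ay)\le Ay$. In the first case, $s/n\ge\Lambda/A$. In the second case, $y\ge(\log2)/A\ge1/(2A)$, and concavity of the logarithm gives
\[
Ay\ge\log\Big(2+\frac a{2A}\Big)\ge\frac{\log(2+a)}{2A}.
\]
Hence $s/n=y/\sqrt\lambda\ge\Lambda/(2A^2)$. \qed

\end{document}
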